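# How Many Attacks Are Needed to Verify a Classifier Ensemble?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verifier for an ensemble of $m$ classifiers on $n$ data points searches for a randomized attack that mixes $k$ deterministic ones. We determine how much such a search can miss. For all $n$, $m$ and $k$, we find, up to an absolute constant, the worst-case error with which $k$ attacks reproduce the expected losses of an arbitrary randomized attack. For $kn\ge m\ge k$ it is $\Theta(\sqrt{m+1-k}/(kn))$. Two faster laws hold away from the worst case. If the robustness bounds of the classifiers are perturbed at random, then on every data set the expected gap to the optimal attack is at most $n^{-2+2^{1-k}}$. If each kind of data point makes up a fixed fraction of the data, the gap is at most $n^{-k}$. Both bounds omit factors independent of $n$, and both exponents are optimal. On sufficiently large samples from any fixed distribution, two attacks are exactly optimal.

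## 1 Introduction

An ensemble protects itself against adversarial perturbations by hiding which of its classifiers will be used. The attacker responds by randomizing. A proof of robustness must therefore exclude every distribution over attacks.

Gross, Jansen, Pérez and Raaijmakers [6] gave SMT and MILP encodings for this task. Their verifier takes the number $k$ of deterministic attacks as an input, and it encodes each of the $m$ classifiers $k$ times on each of the $n$ data points. They prove that $k=(n+1)^m$ is enough for completeness. Most of their experiments use $k\le 4$.

A small $k$ can give the wrong answer. Take three classifiers and four data points. Suppose that three of the points can be perturbed to fool all classifiers at once, and the fourth to fool any two. Three attacks then force an expected loss of $11/12$ on every classifier, while two force only $7/8$. With robustness bound $0.9$, a search over two attacks finds nothing, although the ensemble is not robust.

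We ask how large this *gap* between the best attack and the best mixture of $k$ attacks can be. There are three answers.

| Setting | Gap | Tight up to |
|---|---|---|
| Worst case, $kn\ge m$ and $k\le 0.99m$ | $\sqrt m/(kn)$ | a constant |
| Any data, bounds perturbed by noise of size $\sigma$ | $n^{-1}(\sigma n)^{-1+2^{1-k}}$ | $\mathrm{poly}(m)$, for fixed $k$ |
| Repeated data | $n^{-k}$, and eventually $0$ | $\mathrm{poly}(m)$, for fixed $k$ |

In the worst case, additional attacks do not improve the exponent of $n$. After a perturbation, one, two and three attacks give the exponents $1$, $3/2$ and $7/4$. On repeated data, each attack adds $1$ to the exponent.

### Related work

Perdomo and Singer [19] formulated attacks on several classifiers as a zero-sum game. Equilibria and the robustness of randomized ensembles are studied further in [15, 3].

That $m$ attacks suffice is a standard consequence of linear programming. The Shapley–Folkman lemma [24] bounds the gap of a single attack by $m/n$; see [9] for approximate versions.

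For $n=1$ our question concerns sparse strategies in matrix games. Sampling gives error $O(\sqrt{\ln(m)/k})$ [1, 13], and Klein and Young [10] proved corresponding lower bounds. Reis and Rothvoss [20] obtained $O(\sqrt{\ln(2m/k)/k})$ from discrepancy theory. Our Lemma 3 is a direct adaptation of the halving argument of [14, 20].

These bounds do not describe what happens as $k$ approaches $m$. Applying Spencer's theorem to a fixed small set of attacks loses a logarithmic factor there. Lemma 4 removes this factor. It combines Lewis weights [11], which were used for vector balancing in [8], the Gaussian projection method of [21], and Stein's identity for projections [16].

The perturbed model follows smoothed analysis [23]. Small integrality gaps are known for random integer programs [5], whereas our data are arbitrary and we mix $k$ solutions. The doubly exponential schedule in Section 4.3 resembles the grids used for batched bandits [18]. We know of no earlier version of Theorems 2 and 3.

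## 2 Preliminaries

The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line. They are absolute unless they carry a parameter as a subscript. We use the following published results.

**(F1) Vector balancing [22, 14].** For any $a_1,\dots,a_T\in[-1,1]^m$ there are signs with $\|\sum_i\pm a_i\|_\infty\le K S(T)$, where
$$S(T)=\sqrt{\min\{m,\;T\ln(e+m/T)\}}.$$

**(F2) Nets [2].** For any distribution on $\mathbb R^N$ and any $0<\eta\le1/2$, some $K(N/\eta)\ln(1/\eta)$ points of its support meet every closed halfspace of measure at least $\eta$.

**(F3) Matrix deviation [12].** Let $R$ have $r$ independent isotropic rows of bounded subgaussian norm in a Euclidean space. Let $g$ be a standard Gaussian vector and $T$ a bounded set in that space. Then
$$\mathbb E\sup_{z\in T}\big|\|Rz\|_2-\sqrt r\|z\|_2\big|\le K\,\mathbb E\sup_{z\in T}|\langle g,z\rangle|.$$

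**(F4) Sign matrices [4, 17].** For every $h$ there is $V\in\{\pm1\}^{h\times h}$ with $\|Vz\|_2\ge\kappa\sqrt h\|z\|_2$ for all $z$. Hadamard matrices of order $q+1$ exist for all primes $q\equiv3\pmod 4$. In particular, the ratio of consecutive Hadamard orders tends to $1$.

**(F5) Large weights [7].** If $q$ is a sufficiently large power of two, there is a threshold function on $\{\pm1\}^q$ such that every integer representation of it has a weight of absolute value at least $q^{\kappa q}$.

## 3 Problem Statement

We use the model of [6]. There is a labelled data set $X$ with $|X|=n$, an ensemble $C$ with $|C|=m$, and an attack bound $\varepsilon$. A deterministic attack perturbs each point by a vector of $\ell_1$-norm at most $\varepsilon$. A tie in the output of a classifier counts as a misclassification.

**Definition 1 (Options).** The *type* of $x\in X$ is the set $V_x\subseteq\{0,1\}^m$ of zero-one loss vectors, indexed by $C$, that admissible perturbations of $x$ can produce. Its elements are the *options* at $x$.

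A deterministic attack thus selects one option at each point.

**Definition 2 (Profile and value).** A *randomized attack* is a finitely supported distribution over deterministic attacks. It is a *$k$-attack* if its support has size at most $k$; its probabilities are arbitrary. Its *profile* $L\in[0,1]^m$ is the expected selected option, averaged over $X$. Its *value* is $\min_cL_c$.

Let $\mathbf{Val}^*$ be the largest value of a randomized attack, and $\mathbf{Val}_k$ that of a $k$-attack. The ensemble is $(\varepsilon,\alpha)$-robust when $\mathbf{Val}^*<\alpha$. The *gap* is $\mathbf{Val}^*-\mathbf{Val}_k$.

**Definition 3 (Perturbed bounds).** For $b\in\mathbb R^m$, let $f(b)$ and $f_k(b)$ be the maxima of $\min_c(L_c-b_c)$ over randomized attacks and over $k$-attacks, respectively.

Testing whether $f(b)<\alpha$ amounts to giving classifier $c$ its own robustness bound $\alpha+b_c$.

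Our upper bounds depend only on the sets $V_x$, so they apply to all classifiers and all norms. For the lower bounds we need to realize prescribed options.

**Lemma 1.** *Let $\varepsilon=1$.*

1. *Any $n$ subsets of $\{0,1\}^m$ that contain $0$ are the types of an instance whose classifiers are ReLU networks with one hidden layer.*
2. *Let $v_1,\dots,v_N\in\{0,1\}^m$ and $t\le n$. There is an instance with linear classifiers in which $n-t$ points have type $\{0\}$, and $t$ "active" points share one type. This type contains all $v_j$, and each of its elements is coordinatewise at most some $v_j$.*

*Proof.* All true labels are $1$. Classifier $c$ has outputs $(1,\max\{0,s_c\})$, so it errs exactly when $s_c\ge1$.

For (1), put the data points at $3,6,\dots,3n\in\mathbb R$. Give each $v\in V_x$ its own position in $[x-1,x+1]$. Let $s_c$ be a sum of disjointly supported hat functions of height $1$, peaking at the positions of the options with $v_c=1$.

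For (2), use inputs $(\xi_0,\xi)\in\mathbb R\times\mathbb R^N$ and $s_c=\sum_j(v_j)_c\xi_j$. The data points have distinct $\xi_0$. Active points have $\xi=0$, and the others have $\xi=-\mathbf 1$ and cannot be attacked. At an active point, $c$ errs exactly when the perturbation is a probability vector supported on $\{j:(v_j)_c=1\}$. ∎

When bounding values, we may assume that an attack never selects an option dominated by another one.

## 4 Theoretical Results

We begin with the worst case. For $1\le k\le m$, put
$$\Gamma(n,m,k)=\min\left\{1,\ \frac{\sqrt{\min\{m+1-k,\ kn\ln(e+m/(kn))\}}}{kn}\right\}.$$

**Theorem 1 (Worst case).** *Let $n\ge1$ and $1\le k\le m$.*

1. *Every profile is within $\ell_\infty$-distance $K\Gamma$ of the profile of a $k$-attack. In particular, the gap is at most $K\Gamma$.*
2. *Some instance has a profile at distance at least $\kappa\Gamma$ from the profile of every $k$-attack.*
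3. *If $k\le(1-\gamma)m$ with $\gamma>0$, some instance with linear classifiers has gap at least $\kappa_\gamma\Gamma$.*
4. *We always have $\mathbf{Val}_m=\mathbf{Val}^*$. For $k<m$, the gap can be $1/(mn)$.*

*Proof.* Part 1 follows from Lemmas 3 and 4, as shown at the end of Section 4.1. Parts 2 and 3 follow from Lemma 5 when $k\le m/K_0$, where $K_0$ is the constant of that lemma. For larger $k$ we have $\Gamma\le K_0\sqrt{m+1-k}/(mn)$, and they follow from Lemmas 6 and 7.

The equality in part 4 follows from Lemma 2. For the last claim, apply Lemma 1(2) with one active point and the options $e_1,\dots,e_m$. Then $\mathbf{Val}^*=1/(mn)$ and $\mathbf{Val}_k=0$. ∎

### 4.1 Bounding the number of attacks

A *chain* is a sequence of deterministic attacks in which consecutive members differ at no more than one data point.

**Lemma 2.** *Every profile is realized by a distribution on a chain of $m+1$ attacks. The value $\mathbf{Val}^*$ is attained on a chain of $m$ attacks.*

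*Proof.* A profile depends only on the distribution $\mu_x$ of the option at each point. Prescribing it imposes $n+m$ linear equations on the nonnegative variables $\mu_x(v)$. A basic solution therefore satisfies $\sum_x(|\operatorname{supp}\mu_x|-1)\le m$.

In the linear program for $\mathbf{Val}^*$, the value is an additional variable. If it is positive, it is basic, and the bound improves to $m-1$. If it is zero, any deterministic attack is optimal.

Draw a single uniform $\xi\in[0,1]$ and select the $\xi$-quantile of $\mu_x$ at each $x$, for some fixed order of the options. As $\xi$ increases, there are $\sum_x(|\operatorname{supp}\mu_x|-1)$ changes of option. Attacks of probability zero can be inserted to separate simultaneous changes and to pad the chain. ∎

**Lemma 3.** *Every profile is within distance $KS(kn)/(kn)$ of the profile of a uniform distribution on $k$ attacks.*

*Proof.* Create $T=kn$ slots $(x,i)$. For a large $J$, fill each slot with a list of $2^J$ options whose mean is arbitrarily close to that of $\mu_x$.

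When the lists have length $2^{j+1}$, split each list into pairs. Apply (F1) to the $2^jT$ differences within pairs, and keep the member of each pair indicated by its sign. The sum of the list means changes by at most
$$2^{-j-1}KS(2^jT)\le 2^{-j/2}KS(T).$$
These errors sum to $O(S(T))$. At the end each slot holds one option, and attack $i$ uses the slots $(x,i)$. ∎

#### Removing a few attacks.

Deleting $s$ attacks of probability $\rho$ costs at most $\rho s$. The next lemma reduces this to $O(\rho\sqrt s)$, with no dependence on $m$. It may change all probabilities, and the attacks it deletes need not belong to the given set $J$.

**Lemma 4.** *Let $y_0,\dots,y_m\in\mathbb R^m$, let $p$ be a probability vector on $\{0,\dots,m\}$, and let $\rho>0$. Let $J$ be a set of $s\ge1$ indices. Suppose that each $j\in J$ has $p_j\le\rho$ and a partner $j'\notin J$ with $\|y_j-y_{j'}\|_\infty\le1$. Then some probability vector $p'$ has at least $s/4$ zero entries and satisfies*
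$$\Big\|\sum_j(p'_j-p_j)y_j\Big\|_\infty\le12\rho\sqrt s.$$

*Proof.* By perturbation and compactness, we may assume that the $y_j$ are affinely independent. Each $x\in\mathbb R^m$ is then uniquely $x=\sum_jb_j(x)y_j$ with $\sum_jb_j(x)=0$, and the $b_j$ are linear. Put $a_j=y_j-y_{j'}$. For $i,j\in J$ we have $b_i(a_j)=\delta_{ij}$. Thus the matrix $B$ with rows $b_j$, $j\in J$, has rank $s$.

*Choosing an inner product.* For positive weights $w$, put $W=\operatorname{diag}(w)$ and $\langle x,x'\rangle_w=x^\top Wx'$. In this inner product, the orthogonal projection onto $E=(\ker B)^\perp$ is
$$\Pi=W^{-1}B^\top(BW^{-1}B^\top)^{-1}B.$$
Choose $w$ to minimize $\ln\det(BW^{-1}B^\top)+\sum_cw_c$ subject to $w_c\ge s/m$ for all $c$. A minimum exists because the first term is at least a constant minus $s\ln\max_cw_c$.

The derivative with respect to $w_c$ is $1-\Pi_{cc}/w_c$. Hence $w_c=\max\{\Pi_{cc},s/m\}$, and so
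$$\Pi_{cc}\le w_c,\qquad \sum_cw_c\le2s.\tag{1}$$
For the rest of the proof, orthogonality and nearest points refer to this inner product.

*Projecting a Gaussian vector.* Put $\tau=4\rho\sqrt{2s}$ and
$$Q=\{x:\ \|x\|_\infty\le2,\ \ |b_j(x)|\le p_j/\tau\ \text{ for } 0\le j\le m\}.$$
Let $g$ be a standard Gaussian vector in the $s$-dimensional space $E$, and let $x$ be the nearest point of $Q$. Define
$$T=\{c:|x_c|=2\},\qquad I=\{j:|b_j(x)|=p_j/\tau\}.$$
We estimate $\mathbb E\langle g,x\rangle_w$ in two ways.

First, $x-\sum_{j\in J}b_j(x)a_j$ lies in $\ker B$ and is orthogonal to $g$. By (1), $\|a_j\|_w\le\sqrt{2s}$. Therefore
$$\mathbb E\langle g,x\rangle_w\le\frac\rho\tau\sum_{j\in J}\mathbb E|\langle g,a_j\rangle_w|\le\frac s4.\tag{2}$$

Second, the map $g\mapsto x$ is Lipschitz and piecewise affine on $E$. Almost everywhere on $E$, its derivative is the restriction of the orthogonal projection $\Pi_F$ onto the direction space of the smallest face $F$ containing $x$. Gaussian integration by parts gives
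$$\mathbb E\langle g,x\rangle_w=\mathbb E\operatorname{tr}(\Pi\,\Pi_F).$$
The projection $\mathrm{Id}-\Pi_F$ is the sum of the coordinate projection onto $T$ and an orthogonal projection of rank at most $|I|$. Thus
$$\operatorname{tr}(\Pi\,\Pi_F)\ge s-\sum_{c\in T}\Pi_{cc}-|I|.$$
By (1) and because $0\in Q$, we have $\sum_{c\in T}\Pi_{cc}\le\|x\|_w^2/4\le\|g\|_w^2/4$. The last quantity has mean $s/4$. Comparing with (2) gives $\mathbb E|I|\ge s/2$.

Fix an outcome with $|I|\ge s/2$. Both vectors $(p_j\pm\tau b_j(x))_j$ are probability vectors, and each $j\in I$ is a zero entry of at least one of them. So one of them has at least $s/4$ zeros. Its error is $\tau\|x\|_\infty\le2\tau\le12\rho\sqrt s$. ∎

We can now prove Theorem 1(1). Put $r=m+1-k$. The distance never exceeds $1$, and Lemma 3 suffices if $r>m/16$.

Otherwise, take the chain of Lemma 2. Let $y_j$ be the sum over $X$ of the options selected by its $j$-th attack. The chain contains at least $m/2$ disjoint pairs of consecutive attacks. Since $4r\le m/4$, each of the $4r$ lightest pairs has probability at most $4/m$.

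Put one member of each such pair into $J$, with the other as its partner. Lemma 4 leaves at most $m+1-r=k$ attacks, and it changes the profile by at most $96\sqrt r/(mn)\le96\,\Gamma$.

### 4.2 Tightness of the bound

**Lemma 5.** *There is a constant $K_0$ such that, whenever $k\le m/K_0$, some instance with linear classifiers has gap at least $\kappa\Gamma$.*

*Proof.* Put $t=\min\{n,\lfloor m/(K_0k)\rfloor\}$ and $N=400kt$. Let $0<\theta\le1/2$ be such that $\lambda=\theta^2N\ge100$. Let $q$ be a probability vector on $N$ coordinates with support of size at most $N/4$. We claim that a uniform $a\in\{\pm1\}^N$ satisfies
$$\Pr\Big[\sum_ja_j\ge0,\ \ \langle a,q\rangle\le-\theta\Big]\ge e^{-\lambda}/576.\tag{3}$$

Choose $N/4$ coordinates containing the support. Let $\nu$ be the product distribution whose signs have mean $-\theta$ on these coordinates and mean $\theta$ on the others.

Under $\nu$, the variable $Y=\langle a,q\rangle+\theta$ is centered. It satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$, because each sign has kurtosis at most $7/3$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$, and Cauchy–Schwarz then gives $\nu(Y\le0)\ge1/12$.

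By Chebyshev's inequality, $\nu(\sum_ja_j<0)\le4/\lambda\le1/24$. Thus the event in (3) has $\nu$-probability at least $1/24$. The density of $\nu$ with respect to the uniform distribution has second moment $(1+\theta^2)^N\le e^\lambda$. Cauchy–Schwarz now proves (3).

Apply (F2) to the uniform distribution on sign vectors with nonnegative sum. We obtain at most $K_1Ne^{2\lambda}$ such vectors, with the property that every $q$ as above has $\langle a,q\rangle\le-\theta$ for one of them. Take
$$\lambda=\min\{N/4,\ \tfrac12\ln(m/(K_1N))\}.$$
For large $K_0$ this is at least $100$. There are then at most $m$ vectors, and
$$\theta\ge\kappa\min\Big\{1,\sqrt{\ln(e+m/(kt))/(kt)}\Big\}.$$

Use these vectors, with repetitions, as the $m$ rows of a matrix. Replace $-1$ by $0$, and apply Lemma 1(2) to the columns with $t$ active points. Selecting uniformly random columns shows that $\mathbf{Val}^*\ge t/(2n)$. A $k$-attack uses at most $kt$ columns, so $\mathbf{Val}_k\le t(1-\theta)/(2n)$.

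The gap is therefore at least $t\theta/(2n)$. If $t=n$, this is at least $\kappa\Gamma$. If $t<n$, then $kt\ge m/(2K_0)$, and the gap is at least $\kappa\sqrt m/(kn)\ge\kappa\Gamma$. ∎

**Lemma 6.** *Some instance has a profile at distance at least $\kappa\sqrt{m+1-k}/(mn)$ from the profile of every $k$-attack.*

*Proof.* Take $V$ of order $m+1$ from (F4). Change the signs of rows and columns so that row $0$ is all ones and the remaining entries of column $0$ are $-1$. Delete row $0$ and replace $-1$ by $0$. The columns form a set of options containing $0$. By Lemma 1(1), we may give this type to one point and the type $\{0\}$ to the others.

Consider the uniform distribution on these options. Its difference $z$ from a distribution on $k$ options has sum zero, and $\|z\|_2\ge\sqrt{m+1-k}/(m+1)$. The two profiles are at distance $\|Vz\|_\infty/(2n)\ge\kappa\|z\|_2/n$. ∎

**Lemma 7.** *If $k\le(1-\gamma)m$, some instance with linear classifiers has gap at least $\kappa_\gamma/(n\sqrt m)$.*

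*Proof.* By the example in Theorem 1(4), we may assume that $m$ is large in terms of $\gamma$. Take a Hadamard matrix $H$ of order $h\in[(1-\gamma/2)m,(1-\gamma/4)m]$ whose row $0$ and column $0$ are all ones.

Let $R$ have $r=\lfloor\gamma m/8\rfloor$ independent rows, each uniform among the sign vectors of length $h$ and sum zero. On $\mathbf 1^\perp$ these rows have covariance $\frac h{h-1}\mathrm{Id}$. They have bounded subgaussian norm, since a row can be generated by pairing the coordinates at random and giving each pair opposite random signs.

Consider $T=\{z\perp\mathbf 1:\|Hz\|_1\le h,\ \|z\|_2\le\rho\}$. Express a Gaussian vector in the orthonormal basis given by $H/\sqrt h$, and split its coordinates according to whether their absolute value exceeds $\lambda$. This gives
$$\mathbb E\sup_{z\in T}|\langle g,z\rangle|\le\sqrt h\,(\lambda+\rho\,\eta(\lambda)),$$
where $\eta(\lambda)\to0$ as $\lambda\to\infty$. Choose first $\lambda$ and then $\rho$ large in terms of $\gamma$. By (F3), we can fix $R$ such that
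$$z\in T,\ \ \|z\|_2=\rho\quad\Longrightarrow\quad\|Rz\|_2>\sqrt r.\tag{4}$$

Stack rows $1,\dots,h-1$ of $H$, the rows of $R$, and the rows of $-R$. Repeat rows to obtain $m$ of them. Use columns $1,\dots,h-1$ as the options of one active point, again replacing $-1$ by $0$. The uniform distribution has value at least $(1-\frac1{h-1})/(2n)$.

Let $q$ be a distribution on $k$ of these columns, and let $-\tau$ be its least inner product with a row. Its value is $(1-\tau)/(2n)$. Put $z=q-\mathbf 1/h\in\mathbb R^h$. Then $z$ has the same inner products with the rows as $q$, and $\|z\|_2^2\ge(h-k)/h^2\ge\gamma/(2m)$.

The entries of $Hz$ sum to $-1$. Hence $\tau>0$ and $\|Hz\|_1\le2\tau h$. Also $\|Rz\|_2\le\tau\sqrt r$. If $\|z\|_2\ge2\tau\rho$, rescaling $z$ to norm $\rho$ would contradict (4). So $\tau\ge\kappa_\gamma/\sqrt m$, and the gap is at least $(\kappa_\gamma/\sqrt m-\frac1{h-1})/(2n)$. ∎

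This completes the proof of Theorem 1.

### 4.3 Perturbed robustness bounds

The following upper bound makes no assumption on the data or the classifiers.

**Theorem 2 (Perturbed bounds).** *Let $b$ be uniform in $[0,\sigma]^m$, where $\sigma\ge1/n$.*

1. *Every instance satisfies, for all $k\ge1$,*
$$\mathbb E[f(b)-f_k(b)]\le 3k^3m^5\,n^{-1}(\sigma n)^{-1+2^{1-k}}.$$
2. *If $m\ge K_k\ln n$ and $K_k/n\le\sigma\le1/(80m^3)$, some instance satisfies*
$$f(b)-f_k(b)\ge\kappa_k\,m^{-1}n^{-1}(\sigma n)^{-1+2^{1-k}}$$
*with probability at least $1/2$.*

We prove the two parts in turn.

#### Correcting one attack by the next.

The function $f$ is concave. By the minimax theorem, each $b$ has a probability vector $w$ with $f(b)=\max_L\langle w,L-b\rangle$. It follows that
$$f(b+u)\le f(b)-\langle w,u\rangle\quad\text{for all }u.\tag{5}$$

Let $L^*$ be an optimal profile for $b$. It maximizes $\langle w,\cdot\rangle$ among all profiles. Realize it on a chain, and let $Z$ be the profile of a member with positive probability. Then
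$$\|Z-L^*\|_\infty\le m/n,\qquad\langle w,Z\rangle=\langle w,L^*\rangle.$$
Write $G_k=f-f_k$. The first relation shows that $G_1\le m/n$.

For $\rho\in(0,1]$, put $u=(1-\rho)(L^*-Z)/\rho$. Every profile $L$ satisfies
$$(1-\rho)Z+\rho L-b=(1-\rho)(L^*-b)+\rho(L-b-u).$$
Hence $f_k(b)\ge(1-\rho)f(b)+\rho f_{k-1}(b+u)$. Since $\langle w,u\rangle=0$, inequality (5) gives $f(b-u)\le f(b)$. Consequently
$$G_k(b)\le\rho\,[2f(b)-f(b+u)-f(b-u)]+\rho\,G_{k-1}(b+u),\qquad\|u\|_1\le\frac{m^2}{n\rho}.\tag{6}$$

To control these second differences, define
$$\Delta(b,h)=\sum_c[2f(b)-f(b+he_c)-f(b-he_c)].$$
The function $\psi(u)=f(b)-\langle w,u\rangle-f(b+u)$ is convex and nonnegative. It is at most $\Delta(b,h)$ at the points $\pm he_c$, and hence on the $\ell_1$-ball of radius $h$. So whenever $\|u\|_1+\|v\|_1\le h$,
$$2f(b+v)-f(b+v+u)-f(b+v-u)\le2\Delta(b,h).\tag{7}$$

Along a coordinate line, $f$ is concave with slopes in $[-1,0]$. The corresponding summand of $\Delta$ therefore integrates to at most $h^2$ over that line. This gives $\mathbb E\Delta(b,h)\le mh^2/\sigma$.

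Put $A=(\sigma n)^{2^{1-k}}$, $\rho_j=A^{-2^{j-1}}$ and $\pi_j=\rho_1\cdots\rho_j$. Then $\pi_j/\rho_j^2=A$ and $\pi_{k-1}=A/(\sigma n)$. Iterate (6) with $\rho_1,\dots,\rho_{k-1}$. The first $j$ displacements have total $\ell_1$-norm at most $h_j=km^2/(n\rho_j)$. By (7),
$$\mathbb EG_k(b)\le\sum_{j<k}\frac{2\pi_jmh_j^2}\sigma+\pi_{k-1}\frac mn\le(2k^3m^5+m)\frac A{\sigma n^2}.$$
This proves part 1.

#### Enforcing a quadratic cost.

For part 2, we build an instance in which a good attack must match random real targets by integer variables of small variance.

Let $M=2^\ell$ satisfy $4\sigma n\le M<8\sigma n$, and put $d=m-\ell-1$. There are $d$ *target classifiers*, indexed by $i$. The other $\ell+1$ are *price classifiers*, indexed by $j=0,\dots,\ell$. Give the latter the weights $\omega_0=1$ and $\omega_j=2^{j-1}$ for $j\ge1$, which sum to $M$. For $1\le s\le M$, let $v_s$ be a zero-one vector on the price classifiers with $\langle\omega,v_s\rangle=s$.

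Use Lemma 1(1) to create the following points. Each also has the option $0$, which is dominated.

- For each target classifier $i$ and each $s\le M$, create one point with options $e_i$ and $v_s$.
- For each $1\le j\le\ell$, create $4dM$ *exchange points* with options $e_j$ and $e_0+\dots+e_{j-1}$. These two options have equal weight.

The *reference attack* selects $e_i$ exactly when $s\le M/2$, and it splits each group of exchange points equally between the two options. Add points of type $\{0,e_c\}$ until this attack fools all classifiers equally often. We have used at most $10m^3M\le n$ points. Give the remaining ones the type $\{0\}$.

For a deterministic attack, let $y_c$ be the number of errors of classifier $c$ minus its number of errors under the reference attack. Selecting $e_i$ at the points with smallest $s$ loses the least weight. Hence
$$\sum_j\omega_jy_j\le-\sum_i\phi(y_i),\qquad\phi(y)=\frac{y^2+(M+1)y}2,\tag{8}$$
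with equality for such selections.

Let $\bar\phi$ interpolate $\phi$ linearly between integers, and put $\beta=nb\in[0,M/4]^m$. By continuity, there is $\theta\in[-M/4,0]$ such that the numbers $t_c=\theta+\beta_c$ satisfy
$$\sum_j\omega_jt_j+\sum_i\bar\phi(t_i)=0.\tag{9}$$

We claim that some randomized attack has $\mathbb Ey=t$. Attain each $t_i$ by mixing the two adjacent integers, with equality in (8). By (9), the required correction $z$ on the price classifiers is orthogonal to $\omega$. Also $\|z\|_\infty\le dM$.

Write $z=\sum_{j\ge1}a_j(e_j-e_0-\dots-e_{j-1})$. The tail sums $A_j=\sum_{j'>j}a_{j'}$ obey $A_0=-z_0$ and $A_j=(A_{j-1}-z_j)/2$. Thus $|A_j|\le dM$ and $|a_j|\le2dM$. The exchange points can supply this correction, which proves the claim.

Now suppose that $nG_k(b)\le\eta$. Then a $k$-attack, with probabilities $p_1\ge\dots\ge p_k$, has $\mathbb Ey_c\ge t_c-\eta$ for all $c$. Put $U_i=y_i-\lfloor t_i\rfloor$ and
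$$s_i=\phi(\lfloor t_i\rfloor+1)-\phi(\lfloor t_i\rfloor)\in[M/4,M].$$
We have the identity
$$\phi(y_i)=\bar\phi(t_i)+s_i(y_i-t_i)+\tfrac12U_i(U_i-1).$$
Together with (8) and (9), it gives
$$\sum_i\Big[s_i(\mathbb Ey_i-t_i+\eta)+\tfrac12\mathbb E\,U_i(U_i-1)\Big]\le mM\eta.$$
All terms on the left are nonnegative. With $\Lambda=4mM\eta$, every target classifier therefore satisfies
$$\big|\mathbb EU_i-(t_i-\lfloor t_i\rfloor)\big|\le\Lambda/M,\qquad\mathbb E\,U_i(U_i-1)\le\Lambda.\tag{10}$$

#### Counting attainable targets.

Let $1\ge p_1\ge\dots\ge p_k\ge0$ with $p_1\ge1/(2k)$. Call $u\in\mathbb Z^k$ *admissible* if $\sum_jp_ju_j\in[-1,2]$ and $p_ju_j(u_j-1)\le\Lambda$ for all $j$. Let $T(p)\subseteq\mathbb R/\mathbb Z$ consist of the points within distance $3\Lambda/M$ of $\sum_jp_ju_j$ for some admissible $u$.

**Lemma 8.** *For a sufficiently small $\kappa_k$, if $\Lambda=\kappa_kM^{2^{1-k}}\ge1$, then $T(p)$ has measure at most $1/4$.*

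*Proof.* Put $q_j=\min\{\sqrt{\Lambda/p_j},M\}$ and $q_{k+1}=M$. This sequence is nondecreasing. Admissibility gives $p_ju_j^2\le2\Lambda$. Hence $|p_ju_j|\le2\Lambda/q_j$, and $u_j$ has at most $5q_j$ possible values if $q_j<M$.

Fix $J\le k$ with $q_2,\dots,q_J<M$, and put $P_J=q_2\cdots q_J$, so that $P_1=1$. Every point of $T(p)$ lies within distance $h=5k\Lambda/q_{J+1}$ of a partial sum $\sum_{j\le J}p_ju_j$.

If $h\le1$, this partial sum lies in $[-2,3]$. Each choice of $u_2,\dots,u_J$ then leaves at most $11k$ choices of $u_1$. So there is $D\ge1$, depending only on $k$, such that
$$|T(p)|\le D\Lambda P_J/q_{J+1}.$$
With $D\ge5k$, this also holds when $h>1$.

Suppose $|T(p)|>1/4$, and put $F=4D\Lambda$. Then $q_{J+1}\le FP_J$, and so $FP_{J+1}\le(FP_J)^2$. Choose $\kappa_k=1/(8D)$, which makes $F^{2^{k-1}}<M$. Induction gives
$$q_{J+1}\le FP_J\le F^{2^{J-1}}<M\qquad(1\le J\le k).$$
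This contradicts $q_{k+1}=M$. ∎

Choose $\eta$ so that $\Lambda$ has the value in Lemma 8. The hypotheses of Theorem 2(2) ensure that $\Lambda\ge1$, $M\ge2k$ and $d\ge(4k+2)\ell$.

Suppose that (10) holds. Round the $p_j$ down to multiples of $M^{-3}$, obtaining $p'$. Round $\theta$ to a multiple $\theta'$ of $1/M$. Since $|U_i|\le M$, each of these two steps introduces an error of at most $1/M$. Thus $\beta_i+\theta'\in T(p')$ modulo $1$, for all $d$ target classifiers.

There are at most $M^{4k+1}$ pairs $(p',\theta'\bmod1)$. The $\beta_i$ are independent and have density at most $2$ modulo $1$. Therefore
$$\Pr[nG_k(b)\le\eta]\le M^{4k+1}2^{-d}\le1/2.$$
Since $\eta=\Lambda/(4mM)$ and $M=\Theta(\sigma n)$, Theorem 2 follows. ∎

### 4.4 Repeated data

A data set is *$N$-fold* if every type that occurs in it occurs at least $N$ times. Points of the same type need not be equal or close to each other.

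**Theorem 3 (Repeated data).**

1. *On an $N$-fold data set with $B=\lfloor N/m\rfloor\ge2$, the gap is at most $B^{-k}$. It is zero if $B^{k-1}\ge m^{m/2}$.*
2. *For all $m\ge K$ and all $n$, some $n$-fold instance with linear classifiers has, for every $k$, a gap of at least*
$$\tfrac12\big((n\sqrt k)^{-k}-m^{-\kappa m}\big).$$

*Consequently, for $N\ge m^2$, the number of attacks needed to attain $\mathbf{Val}^*$ on all $N$-fold data sets is $\Theta(1+m\ln m/\ln N)$.*

*Proof.* For part 1, we may assume $\mathbf{Val}^*>0$. Let type $\tau$ occur $n_\tau$ times. Consider the linear program
$$\max\ \theta\quad\text{subject to}\quad\sum_{\tau,v}\lambda_{\tau,v}\,v\ge\theta\mathbf 1,\qquad\sum_v\lambda_{\tau,v}=n_\tau,\qquad\lambda\ge0.$$
Its optimum is $n\mathbf{Val}^*$. Add slack variables and take an optimal basis. It contains $\theta$, and between $1$ and $m$ variables of each type.

Subtract one basic column of each type from the other basic columns of that type, and expand the determinant along the type rows. What remains is an $m\times m$ determinant with entries in $\{0,\pm1\}$. By Hadamard's inequality, $\lambda$ has a common denominator $D\le m^{m/2}$.

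Let $1/B\le\rho<1$. Since $\rho n_\tau\ge m$, each type satisfies
$$\sum_v\lfloor\lambda_{\tau,v}/(1-\rho)\rfloor\ge(1+\rho)n_\tau-m\ge n_\tau.$$
So there are nonnegative integers $z_{\tau,v}$ with sums $n_\tau$ and $(1-\rho)z\le\lambda$. They describe a deterministic attack. We can write
$$\lambda=(1-\rho)z+\rho\lambda',\qquad\lambda'=z+(\lambda-z)/\rho.$$
Here $\lambda'$ is nonnegative, has the same sums as $\lambda$, and has no larger support. The step can therefore be repeated.

After $k$ steps with $\rho=1/B$, the remaining probability is $B^{-k}$. Assigning it to the first attack proves the first claim.

For the second claim, suppose that the current denominator is $D\ge2$. Put $D'=\lceil D/B\rceil$ and $\rho=D'/D$. Then $\lambda'$ has denominator $D'$. If $B^{k-1}\ge m^{m/2}$, the remainder is integral after at most $k-1$ steps, and it serves as the last attack.

For part 2, take the largest power of two $q$ with $2(q+1)\le m$, and let $\chi:\{\pm1\}^q\to\{\pm1\}$ be given by (F5). Put
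$$U=\{\chi(\xi)(\xi,1):\xi\in\{\pm1\}^q\},\qquad\zeta=\max_{\|w\|_1\le1}\min_{u\in U}\langle w,u\rangle>0.$$
Scaling an optimal $w$ by $(q+1)/\zeta$ and rounding it gives an integer representation of $\chi$. Hence $\zeta\le m^{-\kappa m}$.

For each $u\in U$, form the option with the $2(q+1)$ coordinates $(1\pm u_j)/2$. Repeat coordinates to obtain $m$ of them, and apply Lemma 1(2) with $t=n$. By the minimax theorem, $\mathbf{Val}^*=(1-\zeta)/2<1/2$.

Fix $k$ deterministic attacks, with error counts $y_1,\dots,y_k\in\{0,\dots,n\}^m$. Some optimal choice of their probabilities is determined by $\sum_jp_j=1$ and $k-1$ further equations. Each of these has the form $p_j=0$ or $\sum_jp_j(y_{j,c}-y_{j,c'})=0$. The determinant $D$ of this system satisfies $1\le|D|\le\sqrt k(n\sqrt k)^{k-1}$.

The resulting value is a multiple of $1/(n|D|)$, and it is less than $1/2$. It is thus at most $\frac12-\frac12(n\sqrt k)^{-k}$, which proves part 2.

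For the last statement, part 1 gives the upper bound, since $\ln B=\Theta(\ln N)$. For the lower bound, take $n=N$ in part 2. A zero gap with $k\le m$ requires $k\ln(N\sqrt k)\ge\kappa m\ln m$. ∎

**Corollary 1 (Two attacks).** *Fix an ensemble, an attack bound and a distribution of labelled points. Draw points independently and count them with multiplicity. Almost surely, the first $n$ points satisfy $\mathbf{Val}_2=\mathbf{Val}^*$ for all sufficiently large $n$.*

*Proof.* There are finitely many types. Almost surely, types of probability zero never occur and all other types occur infinitely often. Apply Theorem 3(1). ∎

One attack does not suffice in general. If $m=2$ and every point has type $\{0,e_1,e_2\}$, then $\mathbf{Val}_1<\mathbf{Val}^*$ for every odd $n$.

## 5 Consequences for the SMT and MILP Encodings

The encodings of [6] with $k$ attacks are unsatisfiable exactly when $\mathbf{Val}_k<\alpha$. By Theorem 1, this answer certifies $(\varepsilon,\alpha+K\Gamma(n,m,k))$-robustness. For $k\le0.99m$, the margin cannot be reduced by more than a constant factor, even for linear classifiers.

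In particular, a single attack verifies robustness up to an additive error $\eta$ once $n\ge K\sqrt m/\eta$. The encoding then needs no probability variables and no products of variables.

With $k=m$ the answer is exact. For three classifiers and four points, this means $3$ attacks in place of $125$. On $N$-fold data with $\lfloor N/m\rfloor\ge\max\{2,m^{m/2}\}$, the answer is already exact with $k=2$.

## 6 Conclusion and Future Work

We have determined how the accuracy of ensemble verification depends on the number of attacks in three settings: worst-case data, perturbed robustness bounds, and repeated data.

Two quantitative questions remain open. When $k=m-o(m)$, Theorem 1 is tight for profiles, but it does not determine the order of the gap in value. Theorems 2 and 3 identify the exponents of $n$, but their upper and lower bounds differ by factors polynomial in $m$ for each fixed $k$.
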